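# LONG RESPONSES REDUCE THE PREFERENCE LOSS TO A TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every response has its own free score, DPO, IPO, cDPO and rDPO converge to four different policies. We prove that in a transformer the difference shrinks to a temperature as responses get long. Fix any smooth softmax transformer with bounded weights, let prompts and responses have length of order $T$, and let the labels be arbitrary. Then each of the four objectives has the gradient of IPO at an explicit per-prompt temperature, up to an error $O(1/T)$. The policies produced by the two gradient descents approach each other in total variation, even when both move order $T$ nats from the reference. The equivalence extends to global minima of the non-convex loss, and the rate is sharp. We determine exactly which losses merge in this way. Those with a linear odd part form one class, and every other smooth, strictly convex loss is alone in its class. When rewards come from a transformer, smooth on-policy group objectives, GRPO included, reduce to KL-regularised reward maximisation with two numbers per prompt. The main tool is an Edgeworth expansion for text that a transformer generates itself, which needs no mixing or small-weight hypothesis.

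## 1 INTRODUCTION

DPO (Rafailov et al., 2023) and most of its successors apply a scalar loss, the *link*, to the *margin* between the scores of two responses. Anonymous (2027), cited below as GEC, ask when two such objectives train the same policy. They answer for a model that can put every labelled pair wherever the link wants it. The deciding object is then the link's *target map*, its preferred margin as a function of the win probability. DPO, IPO (Azar et al., 2024), cDPO (Mitchell, 2023) and rDPO (Chowdhury et al., 2024) have different target maps, so they count as different methods.

A language model does not have that freedom. It scores exponentially many responses by reusing one set of weights at every token. GEC leave this case open, and experiments suggest that it behaves differently: in a controlled comparison of 20 DPO variants, none was significantly better than DPO (Li, 2026). We settle the case for a fixed transformer and long responses.

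**Question 1.** *Which margins can a transformer produce on long responses?*

Only nearly Gaussian ones. The margin and its gradient are jointly Gaussian up to an error $O(1/T)$, uniformly over the weights (Section 3). In particular, margins cannot reach a target map that is nonlinear in the utility gap.

**Question 2.** *Do four target maps still give four methods?*

They give one method with four rules for setting a temperature. This holds for all labels, including cyclic ones and ones that the model cannot fit. It holds along the training path and at the global optimum (Section 4).

**Question 3.** *Which links remain different?*

Exactly those whose odd part is not linear. Each of them is equivalent only to its own rescalings (Section 4).

**Question 4.** *Where do advantage-weighted objectives belong?*

With RLHF. If the utility is computed by a transformer, a smooth on-policy update rule decides only a weight and a KL coefficient for each prompt (Section 5).

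## 2 What the long-response setting is made of

**Model.** We fix a causal softmax transformer of any depth and width, with smooth activations and with weights in a fixed ball. It may have global and sliding-window heads. Responses have $T$ tokens, and prompts have at least $c_0T$ tokens for a fixed $c_0>0$. The responses to a prompt are drawn independently from a transformer $\mu$, for example the reference model.

**Score.** The score is $s=\beta\log(\pi_\theta/\pi_{\rm ref})$, for any $\beta\ge T^{-1/2}$. We write

$$\theta=\theta_{\rm ref}+\frac{\vartheta}{\beta\sqrt T},\qquad |\vartheta|\le R,$$

with $R$ fixed. This is the scale on which the margin $\Delta=s(y)-s(y')$ is of order one. With $\beta$ fixed, the policy can move order $1/\beta^2$ nats from the reference. With $\beta=T^{-1/2}$, it can move order $T$ nats and the weights can change by order one. The network is never linearised, except in the test models of Result 3. Gradients are taken in $\vartheta$.

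**Labels and links.** A *labelling* is any function $p(x,y,y')\in[0,1]$. The loss of a link $\ell$ is

$$\mathcal L_\ell=\mathbb E[\,p\,\ell(\Delta)+(1-p)\,\ell(-\Delta)\,].$$

Following Patrini et al. (2016), a link is *linear-odd* if $\ell(\Delta)=\Phi(\Delta)-\Delta$ with $\Phi$ even, up to a positive factor and a constant. Its loss is then $\mathbb E[\Phi(\Delta)-(2p-1)\Delta]$. Its target map is $(\Phi')^{-1}(2p-1)$ when $\Phi$ is strictly convex. With $\zeta$ standard normal, define its *temperature map*

$$\tau_\ell(v)=\mathbb E\,\Phi''(\sqrt v\,\zeta).$$

Table 1: The four links that share DPO's score are linear-odd.

| Link | $\Phi(\Delta)$ | $\tau_\ell(v)$ |
|---|---|---|
| DPO | $2\log\cosh(\Delta/2)$ | $\tau_0(v)=\frac12\mathbb E\,\mathrm{sech}^2(\sqrt v\,\zeta/2)$ |
| cDPO, rate $\epsilon$ | $2\log\cosh(\Delta/2)/(1-2\epsilon)$ | $\tau_0(v)/(1-2\epsilon)$ |
| rDPO, rate $\epsilon$ | $2(1-2\epsilon)\log\cosh(\Delta/2)$ | $(1-2\epsilon)\,\tau_0(v)$ |
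| IPO, target $m$ | $\Delta^2/(2m)$ | $1/m$ |

IPO at per-prompt temperature $\tau(x)$ uses the link $\frac{\tau(x)}2(\Delta-1/\tau(x))^2$. Up to a constant, its loss is

$$\mathcal L^{\rm IPO}_\tau=\mathbb E\big[\tfrac12\tau(x)\Delta^2-(2p-1)\Delta\big].\tag{1}$$

Formal statements are in Appendix A and proofs are in Appendix B.

## 3 Why margins are Gaussian

A score is a sum over tokens, but every term depends on the whole history, and so does the law of the next token. Does the sum still obey a central limit theorem?

**Result 1.** *Scores, score gradients and transformer rewards of sampled responses are jointly Gaussian, with error $O(T^{-1/2})$ on smooth test functions and $O(1/T)$ on even ones.* The formal version is Theorem 1.

A token affects its successors in two ways. It has a large effect on the next few tokens, and this effect dies out because bounded logits give every continuation positive probability. It also has an effect of order $1/T$ on each later token through global attention, and these effects compound by a bounded factor. We propagate both effects through differences of order up to three. It follows that one token changes the conditional mean, variance and third cumulant of the sum by a bounded amount. The expansion follows from these three bounds.

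Swapping the two responses negates the margin. This is why the test functions that arise from pairs are even, and why they get the better rate.

**Target maps are out of reach.** GEC ask whether margins approach their targets under longer training. Suppose labels depend on a utility gap $d$ computed by a transformer. On each prompt, $(\Delta,d)$ is nearly Gaussian, so $\Delta$ behaves as a multiple of $d$ plus independent noise. Under Bradley–Terry labels, IPO's target is $m\tanh(d/2)$. As long as $d$ has variance of order one, no weights in the ball come close to this target (Corollary 1).

## 4 What a link does and does not change

If the target map cannot be fitted, what is left of the link? Let $v_x=\mathbb E[\Delta^2\mid x]$ be the current variance of the margin on prompt $x$.

**Result 2.** *For any labels, a linear-odd link is IPO at temperature $\tau_\ell(v_x)$, up to $O(1/T)$. The policies reached by the two gradient descents are within $O(1/(\beta T)^2)$ in KL divergence on every prompt. A global minimiser of DPO, cDPO or rDPO minimises the matching IPO loss to within $O(1/T)$.* The formal version is Theorem 2.

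The temperature depends on neither the sampled responses nor their label. If the prompts are themselves sampled from one long instruction, a single temperature serves all of them.

The rate matters here. At $\beta=T^{-1/2}$, a gradient error of order $T^{-1/2}$ would allow the two policies to stay a constant number of nats apart. An error of order $1/T$ makes their total variation distance tend to zero. No test on a sampled response can then tell which run produced it.

**The converse.** Call two links *equivalent on long responses* if their optima become parallel as $T\to\infty$, for all labels, in every single-prompt model whose score is linear in the parameters. Parallel optima differ only by a temperature.

**Result 3.** *Two smooth, strictly convex links are equivalent on long responses exactly when both are linear-odd or one is a rescaling of the other. The angle between the optima of DPO and IPO can be of order exactly $1/T$.* The formal version is Theorem 3.

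The shifted logistic link of SimPO (Meng et al., 2024) and the exponential link are not linear-odd. The exponential link shows how far the two regimes differ. Its target map is proportional to DPO's, so in GEC's setting it is DPO at another temperature, while IPO is not. On long responses the roles are exchanged.

## 5 Objectives without a margin

Many methods sample a group $y_1,\dots,y_G$ and move along

$$F(\vartheta)=\mathbb E\sum_{i=1}^G A_i\,\nabla s(y_i),\tag{2}$$

where $A_i$ depends on the scores and the utilities $u(y_j)$ in the group. Examples are margin and listwise losses with utility-based labels, RLOO (Ahmadian et al., 2024), and the advantage term of GRPO (Shao et al., 2024). For GRPO we take $A_i=(u_i-\text{mean})/\sqrt{\text{variance}+\eta^2}$, with a fixed floor $\eta>0$.

**Result 4.** *Suppose the utility is computed by a transformer and the coefficients $A_i$ are smooth. With on-policy sampling, (2) equals*

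$$\beta\,\mathbb E_x\big[\alpha_x\nabla\,\mathbb E_{\pi_\theta}u-\beta\gamma_x\nabla\,\mathrm{KL}(\pi_\theta\Vert\pi_{\rm ref})\big]\tag{3}$$

*up to $O(T^{-1/2})$, for explicit scalars $\alpha_x$ and $\gamma_x$. For margin losses, RLOO and GRPO the error is $O(1/T)$.* Theorem 4 gives the scalars and an offline version.

Under such labels even the exceptional links of Result 3 join the rest. They differ only on labels that are not a smooth function of one such utility gap.

## 6 Consequences for practice

- *Match temperatures before comparing links.* In this regime, a gap between DPO and IPO that comes from the expected gradient can be reproduced by changing IPO's temperature.
- *DPO and IPO weigh prompts differently.* IPO's temperature is constant. DPO's decreases in $v_x$, so DPO regularises least on the prompts where the policy has already moved most.
- *A new link needs a nonlinear odd part.* Reshaping the even part of a linear-odd link changes its target map, but on long responses it changes only the temperature rule.

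**Limitations.** The results are asymptotic at fixed architecture, and we report no experiments. The constants grow very quickly with depth and weight size, so the bounds give no numerical guarantee for a deployed model. Bounded attention logits exclude global heads that stay concentrated on one response token as $T$ grows. Variable lengths, the hinge link and pass/fail rewards in Result 4 are not covered.

The prompt-length condition cannot simply be dropped. Take tokens $\pm1$, a one-token prompt, and a sampler that repeats the sign of the running mean with probability at least $0.9$ whenever that mean exceeds $1/2$ in size. By comparison with a biased random walk, each sign persists forever with positive probability. The token sum then has variance of order $T^2$, and Theorem 1 fails.

## 7 Related work

**Proportional estimators.** With Gaussian or elliptical covariates, a misspecified regression finds the right direction (Brillinger, 1982; Li & Duan, 1989). The closest precedent is Erdogdu et al. (2016). They prove that generalised linear and least-squares coefficients are nearly proportional, with no assumption on the labels. Their model is linear, with independent whitened covariates and well-spread coefficients. We borrow their use of Gaussian integration by parts on the label-free term. Our model is a nonlinear network fed its own samples, and the distributional facts are derived from the architecture. We know of no earlier converse like Result 3.

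**Preference objectives.** Tang et al. (2024) relate convex links to the squared link by a Taylor expansion at zero margin. Result 2 holds at margins of order one. Its global part adapts the concavity argument of Jaakkola & Jordan (2000), which on its own would give a separate temperature to every pair. Gopalan et al. (2025) show that DPO can reverse preferences in a small parametric model with unevenly sampled pairs. Davis & Recht (2025) read GRPO as a prompt reweighting when rewards are binary. Result 4 treats real-valued rewards.

**Limit theorems.** Hahn (2020) bounds the influence of one token on a soft-attention output by $O(1/T)$, and Lemma 1 is a higher-order form of that bound. Blumer et al. (2026) study long-run generation through the empirical distribution of the history. Edgeworth expansions are classical for mixing sequences (Götze & Hipp, 1983) and for martingales (Mykland, 1993). Duerinckx (2021) controls cumulants of mean-field particle systems by iterated differences. We also use the law of total cumulance (Brillinger, 1969) as a recursion in time, as in Friz et al. (2022). The new step is Lemma 2, which handles strong local dependence and global feedback together.

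## 8 Conclusion

With free scores, a link is identified by its target map. In a fixed transformer with long responses, all linear-odd links are one method up to temperature, and no other distinct links merge. Three problems remain. The first is to find the shortest prompts for which this holds. The second is to allow attention that sharpens with length. The third is to replace worst-case constants by quantities that can be measured on a trained model. Lemma 3 suggests candidates, since the expansion uses only the token-by-token changes of three conditional cumulants.

## A Formal statements

### A.1 Transformers and regular statistics

**Definition 1 (Transformer).** The vocabulary is finite. The initial state $z_t$ at position $t$ is a smooth function of $\theta$ and a bounded position vector, chosen by the token at $t$. Each of finitely many layers replaces $z_t$ by a smooth function of $\theta$, $z_t$ and finitely many head outputs

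$$\frac{\sum_j e^{q_\theta(z_t,z_j,e_{tj})}\,h_\theta(z_j)}{\sum_j e^{q_\theta(z_t,z_j,e_{tj})}}.$$

Here $q$ and $h$ are smooth in all arguments including $\theta$, and $e_{tj}$ is bounded position data. The index $j$ runs over all positions up to $t$ (a global head) or over the last $w$ of them (a local head). Outputs are smooth functions of $\theta$ and the final state. The next-token law is the softmax of an output.

Constants $C$ and $O(\cdot)$ may depend on the architectures, the weight ball, $R$, $c_0$, $G$, and the links, test functions and regularity constants involved. They never depend on $T$, $\beta$, $\vartheta$, the prompt or the labels. A function is *tame* if it is smooth and it and each of its derivatives grow at most exponentially.

Let $D_if$ be the difference of $f$ between two choices of the token at position $i$. For a set $I$ of positions, let $D_I=\prod_{i\in I}D_i$. Let $\Vert D_If\Vert$ be the largest absolute value over all strings and choices. Given a fixed window $b$, let $g(I)$ count the gaps longer than $b$ between consecutive elements of $I$, and put

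$$W(I)=T^{-g(I)}.$$

**Definition 2 (Regular).** A function $f$ of a string is *$k$-regular* if $\Vert D_If\Vert\le C\,W(I)$ whenever $1\le|I|\le k$. *Regular* means 3-regular. A *regular utility* is a function $u(x,\cdot)$ such that $\sqrt T\,u$ is regular.

**Proposition 1.** *For a large enough fixed $b$, the following are regular:*

*(a) the sum of a transformer's outputs over the response;*

*(b) $\sqrt T\,s$ and its derivatives in $\vartheta$;*

*(c) $T$ times a transformer's output after the response and a fixed closing template of more than $b$ tokens.*

Thus per-token and terminal reward models both give regular utilities after scaling.

**Theorem 1 (Edgeworth expansion).** *Let $y_1,\dots,y_G$ be independent responses of a transformer to one prompt. Let $f$ be a vector of fixed dimension whose coordinates are bounded linear combinations of regular functions of single responses. Put $M=(f-\mathbb Ef)/\sqrt T$, $\Sigma=\mathbb EM^{\otimes2}$, $\kappa=\mathbb EM^{\otimes3}$ and $N\sim\mathcal N(0,\Sigma)$. Then $|\Sigma|\le C$, $|\kappa|\le CT^{-1/2}$, and $\mathbb Ee^{\lambda|M|}\le C_\lambda$ for each $\lambda$. For tame $H$,*

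$$\mathbb EH(M)=\mathbb EH(N)+\tfrac16\,\kappa:\mathbb E\nabla^3H(N)+O(1/T).$$

*The middle term vanishes if $H(-m)=H(m)$.*

**Corollary 1.** *Let $u$ be a regular utility, $d=u(y)-u(y')$ and $\sigma^2=\mathbb E[d^2\mid x]$. For every tame odd $\psi$ and every $|\vartheta|\le R$,*

$$\mathbb E[(\Delta-\psi(d))^2\mid x]\ \ge\ \min_c\mathbb E(\psi(\sigma\zeta)-c\zeta)^2-C/T.$$

### A.2 Links

A *run* of a vector field is the sequence of steps along it, each projected onto $\{|\vartheta|\le R\}$. The step sizes sum to at most a fixed constant. Compared runs share their start and their step sizes.

**Theorem 2 (A linear-odd link is a temperature).** *Let $\ell=\Phi-\Delta$ be tame with $\Phi$ even. Fix any prompt distribution, sampler $\mu$ and labelling. Put $\varphi(v)=\mathbb E\Phi(\sqrt v\,\zeta)$ and $\tau_\vartheta(x)=\tau_\ell(v_x(\vartheta))$.*

*(i) $\mathcal L_\ell(\vartheta)=\mathbb E_x\varphi(v_x(\vartheta))-\mathbb E[(2p-1)\Delta]+O(1/T)$.*

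*(ii) $\nabla\mathcal L_\ell(\vartheta)=\nabla\mathcal L^{\rm IPO}_\tau(\vartheta)+O(1/T)$, with $\tau=\tau_\vartheta$ held fixed in the gradient.*

*(iii) Descent runs of these two gradients stay within $C/T$ of each other. Their policies have KL divergence at most $C/(\beta T)^2\le C/T$ on every prompt.*

*(iv) Let $\ell$ be DPO, cDPO or rDPO. If $\vartheta^\ast$ minimises $\mathcal L_\ell$ over any subset $\Theta$ of the ball and $\tau=\tau_{\vartheta^\ast}$, then $\mathcal L^{\rm IPO}_\tau(\vartheta^\ast)\le\inf_\Theta\mathcal L^{\rm IPO}_\tau+C/T$.*

*(v) Suppose each prompt consists of one fixed instruction of length at least $c_0T$, then $T$ tokens sampled by a transformer, then a fixed template of more than $b$ tokens. Then (i)–(iv) also hold with $v_x$ replaced by the single number $\mathbb E\Delta^2$.*

**Definition 3.** A *linear model* has one prompt and margin $\Delta=\vartheta\cdot Z$, with $\vartheta$ unconstrained. Here $Z=(f(y)-f(y'))/\sqrt T$, the vector $f$ is regular and of fixed dimension, and $\operatorname{Cov}Z\succeq cI$ for a fixed $c>0$. Two links are *equivalent on long responses* if the angle between their minimisers tends to zero for every sequence of linear models and labellings, with $T\to\infty$, along which both minimisers stay in a compact set that excludes $0$.

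**Theorem 3 (Classification).** *Let $\ell_1,\ell_2$ be tame, with $\ell_i''>0$ and $\ell_i'(0)<0$. They are equivalent on long responses if and only if both are linear-odd or $\ell_2(t)=c\,\ell_1(\lambda t)+c'$ with $c,\lambda>0$. For linear-odd links the angle is $O(1/T)$, and for DPO and IPO this order is attained.*

### A.3 Group objectives

**Theorem 4 (Normal form).** *Let $u$ be a regular utility. In (2), let each $A_i$ be a tame function of the scores and utilities $(s_j,u_j)_{j\le G}$, centred at their means on the prompt. Assume that $\sum_iA_i=0$ or that $\mu=\pi_\theta$. Put*

$$\alpha_x=\sum_i\mathbb E\frac{\partial A_i}{\partial u_i},\qquad\gamma_x=-\sum_i\mathbb E\frac{\partial A_i}{\partial s_i},$$

*where the $(s_j,u_j)$ are replaced by independent centred Gaussian pairs with covariance $\operatorname{Cov}_x(s,u)$. Then*

$$F(\vartheta)=\mathbb E_x\big[\alpha_x\operatorname{Cov}_x(u,\nabla s)-\gamma_x\operatorname{Cov}_x(s,\nabla s)\big]+O(\varepsilon).$$

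*Here $\varepsilon=T^{-1/2}$ in general, and $\varepsilon=1/T$ if every $A_i$ is odd. If $\mu=\pi_\theta$, the main term equals (3). For fixed $\mu$ or for $\mu=\pi_\theta$, runs of $F$ and of the main term give policies with KL divergence at most $C\varepsilon^2/\beta^2$.*

## B Proofs

We may take $T$ large. All strings below have $O(T)$ variable positions, numbered from $1$. Prompt positions are numbered $j\le0$.

### B.1 Differences of a transformer

Call a function $c$ *anchored at $t$ to order $k$* if it depends only on positions up to $t$ and

$$\Vert D_Ic\Vert\le C\,W(I\cup\{t\})\quad\text{for all }I\subseteq\{1,\dots,t\},\ |I|\le k.$$

This includes $I=\emptyset$, so $c$ is bounded. It suffices to check sets with $t\notin I$, since a further difference at $t$ costs a factor $2$.

For $J,J'\subseteq\{1,\dots,t\}$ and non-empty $I$ we have

$$W(J\cup\{t\})\,W(J'\cup\{t\})\le W(J\cup J'\cup\{t\}),\tag{4}$$

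$$\sum_{t\ge\max I}W(I\cup\{t\})\le C\,W(I).\tag{5}$$

For (4), each long gap of the union starts at an element of $J$ or $J'$. The gap starting there in that element's own set is at least as long. For (5), at most $b+1$ terms equal $W(I)$, and the others equal $W(I)/T$.

If $H$ is smooth near a fixed compact convex set containing the values of a vector $f$, then

$$\Vert D_IH(f)\Vert\le C\sum_{\text{partitions }\mathcal P\text{ of }I}\ \prod_{J\in\mathcal P}\Vert D_Jf\Vert.\tag{6}$$

To see this, extend $f$ multilinearly from the $2^{|I|}$ chosen strings to $[0,1]^I$. Then $D_IH(f)$ is the integral of the mixed derivative $\partial_IH(f)$. Apply the chain rule, and note that each $\partial_Jf$ is an average of values of $D_Jf$.

By (4) and (6), products and smooth functions of functions anchored at $t$ are anchored at $t$, to the same order. By (5), if each $c_t$ is anchored at $t$ to order $k$, then $\sum_tc_t$ is $k$-regular.

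**Lemma 1.** *For some fixed $b$, every state $z_t$ with $1\le t\le3T$, and each of its $\theta$-derivatives, is anchored at $t$ to order 3.*

*Proof.* We use induction over layers. All states are bounded, and the claim is clear for the initial states.

Consider a local head. A function anchored at $j\in(t-w,t]$ with window $b$ is anchored at $t$ with window $b+w$. The head is a smooth function of boundedly many such functions.

Consider a global head, and let $P\ge c_0T$ be the prompt length. Divide its numerator and denominator by $P+t$. Each becomes an average over $j$ of a smooth function $H(z_t,z_j,e_{tj})$, and the denominator is bounded below. By (6) and (4),

$$\Vert D_IH(z_t,z_j,e_{tj})\Vert\le C\,W(I\cup\{t\})+C\sum_{\substack{\emptyset\ne J\subseteq I\\ \max J\le j}}W(J\cup\{j\})\,W((I\setminus J)\cup\{t\}).$$

Average over $j$. For each $J$, (5) bounds the average of the first factor by $C\,W(J)/T\le C\,W(J\cup\{t\})$. By (4), the whole average is at most $C\,W(I\cup\{t\})$. So the head and the new state are anchored.

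A $\theta$-derivative of either average is an average of smooth functions of $z_t$, $z_j$ and their $\theta$-derivatives. The same induction therefore applies once those derivatives are included in the state. □

*Proof of Proposition 1.* Part (a) follows from Lemma 1 and (5).

For (b), logits are bounded, so next-token probabilities are bounded below. After increasing $b$ by one, $\pi_\theta(y_t\mid x,y_{<t})$, its logarithm and their $\theta$-derivatives are anchored at $t$. Moreover

$$\sqrt T\,s=\sum_t\int_0^1\vartheta\cdot(\nabla_\theta\log\pi)_{\theta_{\rm ref}+r\vartheta/(\beta\sqrt T)}(y_t\mid x,y_{<t})\,dr,\qquad\sqrt T\,\nabla s=\sum_t\nabla_\theta\log\pi_\theta(y_t\mid x,y_{<t}).$$

Each further derivative in $\vartheta$ brings a factor $1/(\beta\sqrt T)\le1$.

For (c), the gap from any response position to the readout is longer than $b$, which supplies a factor $1/T$. □

### B.2 Propagation through sampling

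Cut each response into blocks of $b$ tokens, the last possibly shorter. Treat each block as one symbol, and concatenate the responses into $\xi=(\xi_1,\dots,\xi_n)$.

A difference over a set $I$ of blocks telescopes into at most $b^{|I|}$ token differences, each with one token per block. Tokens in non-adjacent blocks of a response are more than $b$ apart. A function of one response has zero difference at blocks of another. Hence regular and anchored functions keep their property with window $1$, which we use from now on. The conditional law of a block is a product of next-token probabilities. So we have:

**(D)** $n\le CT$, the alphabets have bounded size, and each $\mu_t(a\mid\xi_{<t})$ is at least a constant $\rho>0$ and is anchored at $t$ to order 3.

The rest of the proof of Theorem 1 uses only (D) and regularity. Write $\mathbb E_t$ for expectation given $\xi_{\le t}$.

**Lemma 2.** *If $f$ is $k$-regular, $1\le k\le3$, then $X_t=\mathbb E_tf-\mathbb E_{t-1}f$ is anchored at $t$ to order $k-1$.*

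*Proof.* Put $V_t=\mathbb E_tf$. For $1\le|I|\le k$, put $i^\ast=\max I$ and $\delta(I)=\max_{t\ge i^\ast}\Vert D_IV_t\Vert$. We first show that $\delta(I)\le C\,W(I)$.

For $t>i^\ast$, apply the product rule for differences to

$$V_{t-1}=\sum_a\mu_t(a\mid\cdot)\,V_t(\cdot,a).$$

This gives one term $\sum_aD_J\mu_t(a\mid\cdot)\,D_{I\setminus J}V_t(\cdot,a)$ for each $J\subseteq I$, evaluated at histories that do not depend on $a$.

The term $J=\emptyset$ is at most $\Vert D_IV_t\Vert$. For $J\ne\emptyset$ we have $\sum_aD_J\mu_t(a\mid\cdot)=0$, so the term is at most $\omega_t(J)\,\delta((I\setminus J)\cup\{t\})$, where

$$\omega_t(J)=\max\tfrac12\sum_a|D_J\mu_t(a\mid\cdot)|.$$

Summing over $t$ and using $V_n=f$ gives

$$\delta(I)\le C\,W(I)+\sum_{t>i^\ast}\ \sum_{\emptyset\ne J\subseteq I}\omega_t(J)\,\delta((I\setminus J)\cup\{t\}).\tag{7}$$

By (D), $\omega_t(J)\le K\,W(J\cup\{t\})$ for a constant $K\ge1$. Also $\omega_t(\{j\})\le1-\rho$, because it is a total variation distance between laws bounded below by $\rho$.

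Let $\lambda=10K/\rho$ and take $T\ge\lambda$. The weight $\widetilde W(I)=(\lambda/T)^{g(I)}$ also satisfies (4) and (5). We claim that

$$\delta(I)\le B(I):=C_{|I|}\,\widetilde W(I)\exp\Big(\frac\lambda T\sum_{i\in I}(n-i)\Big)$$

for suitable constants $C_1\le C_2\le C_3$. Use downward induction on $i^\ast$. Every set on the right of (7) has a larger maximum, so $\delta$ may be replaced there by $B$. We bound three kinds of terms, using $\sum_{d\ge1}e^{-\lambda d/T}\le T/\lambda$.

*Case $J=\{i^\ast\}$.* Moving $i^\ast$ to $t$ does not decrease $g$, so the new set has $B$-value at most $B(I)e^{-\lambda(t-i^\ast)/T}$. The coefficient is at most $1-\rho$ for $t=i^\ast+1$ and at most $K/T$ afterwards. These terms sum to at most $(1-\rho+K/\lambda)B(I)$.

*Case $J=\{j\}$ with $j<i^\ast$.* Here $t-j\ge2$, so $\omega_t(J)\le(K/\lambda)\widetilde W(\{j,t\})$. By (4), the term is at most

$$\frac K\lambda\cdot\frac{\widetilde W(I\cup\{t\})}{\widetilde W(I)}\,e^{-\lambda(t-i^\ast)/T}B(I).$$

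The ratio is $1$ for $t=i^\ast+1$ and $\lambda/T$ afterwards. The sum over $t$ is at most $(2K/\lambda)B(I)$. There are at most two such $j$.

*Case $|J|\ge2$.* The new set is smaller than $I$, and its exponential factor is at most $e^{3\lambda n/T}\le C$. By (4) and (5), these terms sum to at most $C\,C_{|I|-1}\widetilde W(I)$.

The first two cases total at most $(1-\rho/2)B(I)$. Choose $C_1$, then $C_2$, then $C_3$, so that the third case and the term $C\,W(I)$ together are at most $(\rho/2)B(I)$. This closes the induction, and $B(I)\le C\,W(I)$.

Finally,

$$X_t=\sum_a\mu_t(a\mid\xi_{<t})\,\big[V_t(\xi_{<t},\xi_t)-V_t(\xi_{<t},a)\big].$$

For $I\subseteq\{1,\dots,t-1\}$ with $|I|\le k-1$, the bracket has $D_I$-norm at most $\delta(I\cup\{t\})$. It is therefore anchored to order $k-1$, and so is $X_t$. □

**Lemma 3.** *Let $f$ be a regular vector. Its conditional mean $m_t$, covariance $\Sigma_t$ and third central moment $\kappa_t$, given $\xi_{\le t}$, each change by at most $C$ from $t-1$ to $t$.*

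*Proof.* By Lemma 2, $X_t=m_t-m_{t-1}$ is anchored to order 2. Put $Y_t=\Sigma_t-\Sigma_{t-1}$. Expanding powers of $f-m_{t-1}=(f-m_t)+X_t$ gives

$$\mathbb E_{t-1}Y_t=-q_t,\qquad q_t=\mathbb E_{t-1}X_t^{\otimes2},\tag{8}$$

$$\mathbb E_{t-1}(\kappa_t-\kappa_{t-1})=-r_t,\qquad r_t=\mathbb E_{t-1}\big[X_t^{\otimes3}+3\operatorname{Sym}(X_t\otimes Y_t)\big].\tag{9}$$

Applying $\mathbb E_{t-1}$ preserves being anchored at $t$, since it is a finite sum of products with $\mu_t$. So $q_t$ is anchored to order 2, and $Q=\sum_tq_t$ is 2-regular.

By (8) and $\Sigma_n=0$, we have $\Sigma_t=\mathbb E_tQ-\sum_{j\le t}q_j$. Hence $Y_t=(\mathbb E_tQ-\mathbb E_{t-1}Q)-q_t$, which is anchored to order 1 by Lemma 2.

It follows that $r_t$ is anchored to order 1, and $Q'=\sum_tr_t$ is 1-regular. By (9) and $\kappa_n=0$, we have $\kappa_t-\kappa_{t-1}=(\mathbb E_tQ'-\mathbb E_{t-1}Q')-r_t$. This is bounded by Lemma 2. □

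*Proof of Theorem 1.* Use the notation of Lemma 3 for $M$ in place of $f$. Then

$$|X_t|\le CT^{-1/2},\qquad|Y_t|\le CT^{-1},\qquad|\kappa_t-\kappa_{t-1}|\le CT^{-3/2}.$$

Summing back from $t=n$ gives $|\Sigma_t|\le C$ and $|\kappa_t|\le CT^{-1/2}$. The Azuma–Hoeffding inequality bounds $\mathbb Ee^{\lambda|m_t|}$ uniformly in $t$.

Let $U(m,\Sigma)=\mathbb EH(m+\Sigma^{1/2}\boldsymbol\zeta)$ with $\boldsymbol\zeta$ standard normal. In this proof, $\nabla$ acts on $m$, and $U_t$ denotes evaluation at $(m_t,\Sigma_t)$. The segment from $(m_{t-1},\Sigma_{t-1})$ to $(m_t,\Sigma_t)$ has positive semidefinite covariances. By the heat equation, differentiation along it applies the operator $X_t\cdot\nabla+\frac12Y_t:\nabla^2$. Taylor's formula with a fourth-order remainder gives

$$U_t=U_{t-1}+X_t\cdot\nabla U_{t-1}+\tfrac12(X_t^{\otimes2}+Y_t):\nabla^2U_{t-1}+\tfrac16(X_t^{\otimes3}+3X_t\otimes Y_t):\nabla^3U_{t-1}+O(T^{-2}).$$

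Here and in the next two displays, the remainder carries a factor $e^{C|m_{t-1}|}$, because $H$ is tame. By (8) and (9),

$$\mathbb E_{t-1}U_t=U_{t-1}+\tfrac16r_t:\nabla^3U_{t-1}+O(T^{-2}).$$

The same formula for $\nabla^3H$ gives $\mathbb E_{t-1}\nabla^3U_t=\nabla^3U_{t-1}+O(T^{-3/2})$. Also $\nabla^3U_t-\nabla^3U_{t-1}=O(T^{-1/2})$. Splitting $\kappa_t$ into $\kappa_{t-1}$ and its increment, and using (9),

$$\mathbb E_{t-1}[\kappa_t:\nabla^3U_t]=(\kappa_{t-1}-r_t):\nabla^3U_{t-1}+O(T^{-2}).$$

So the expectation of $U_t+\frac16\kappa_t:\nabla^3U_t$ changes by $O(T^{-2})$ in each of $n\le CT$ steps. At $t=n$ this quantity is $H(M)$. At $t=0$ it is the claimed approximation. If $H$ is even, then $\nabla^3H$ is odd and has Gaussian mean zero. □

*Proof of Corollary 1.* Apply Theorem 1 to the centred pair $(\Delta,d)$ and the even function $(\Delta-\psi(d))^2$. A Gaussian pair can be written as $d=\sigma\zeta$ and $\Delta=c\zeta+\zeta'$, with $\zeta'$ centred and independent of $\zeta$. Its expected value is at least $\mathbb E(\psi(\sigma\zeta)-c\zeta)^2$. □

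### B.3 Equivalences

We use Gaussian integration by parts. For a centred Gaussian vector $(N,N')$, possibly degenerate, and tame $h$,

$$\mathbb E[h(N)N']=\sum_j\mathbb E[\partial_jh(N)]\operatorname{Cov}(N_j,N').\tag{10}$$

**Lemma 4.** *Suppose two vector fields differ by at most $\varepsilon$ on the ball, and one is $C$-Lipschitz. Then their runs stay within $C\varepsilon$ of each other, and the resulting policies have KL divergence at most $C\varepsilon^2/\beta^2$ on every prompt.*

*Proof.* Projection is non-expansive. A step of size $\eta$ therefore changes the distance $e$ between the runs to at most $(1+C\eta)e+\eta\varepsilon$. The step sizes have bounded sum, so $e\le C\varepsilon$ throughout.

Logits are Lipschitz in $\theta$, uniformly in the context. Each next-token KL divergence is thus at most $C|\theta-\theta'|^2=Ce^2/(\beta^2T)$. Sum over the $T$ tokens by the chain rule. □

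*Proof of Theorem 2.* Given $x$, the vector $(\Delta,\nabla\Delta,\nabla^2\Delta)$ has mean zero, because the two responses are exchangeable. By Proposition 1, it satisfies Theorem 1.

(i) Take the even test function $\Phi(\Delta)$ and average over $x$.

(ii) We have $\nabla\mathcal L_\ell=\mathbb E[\Phi'(\Delta)\nabla\Delta]-\mathbb E[(2p-1)\nabla\Delta]$. The second term also appears in the gradient of (1). The integrand of the first is even in $(\Delta,\nabla\Delta)$. By Theorem 1 and (10),

$$\mathbb E[\Phi'(\Delta)\nabla\Delta\mid x]=\tau_\ell(v_x)\,\mathbb E[\Delta\nabla\Delta\mid x]+O(1/T).$$

(iii) The Hessian of $\mathcal L_\ell$ is

$$\mathbb E\big[\Phi''(\Delta)(\nabla\Delta)^{\otimes2}+(\Phi'(\Delta)-2p+1)\nabla^2\Delta\big].$$

It is bounded, by the exponential moments in Theorem 1. Apply (ii) and Lemma 4.

(iv) For these links $\Phi''$ decreases in $|\Delta|$. So $\varphi'=\tau_\ell/2$ is decreasing and $\varphi$ is concave. Hence

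$$\tfrac12\tau(x)\big(v_x(\vartheta)-v_x(\vartheta^\ast)\big)\ge\varphi(v_x(\vartheta))-\varphi(v_x(\vartheta^\ast)).$$

Average over $x$, add the label terms and use (i). For $\vartheta\in\Theta$ this gives

$$\mathcal L^{\rm IPO}_\tau(\vartheta)-\mathcal L^{\rm IPO}_\tau(\vartheta^\ast)\ge\mathcal L_\ell(\vartheta)-\mathcal L_\ell(\vartheta^\ast)-C/T\ge-C/T.$$

(v) Apply Lemma 1 with the instruction as the prompt, and with the sampled part, the template and one response as the continuation. Because of the template, every gap from the sampled part to the response is long.

Now form one string from the sampled part, $y$ and $y'$. This renumbering creates no new long gaps for a function of the sampled part and one response. Its differences in the other response vanish. After cutting into blocks, the string therefore satisfies (D), and $\sqrt T\Delta$ and its derivatives are regular functions of it. So Theorem 1 holds without conditioning on the sampled part, and the arguments above apply unchanged. □

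*Proof of Theorem 4.* Under either hypothesis, $\nabla s(y_i)$ in (2) can be centred on each prompt without changing $F$. Apply Theorem 1 to all centred scores, utilities and gradients, with test function $\sum_iA_i\nabla s(y_i)$. This function is even if every $A_i$ is odd. Different responses are uncorrelated, so (10) gives the main term.

If $\mu=\pi_\theta$, then $\nabla s=\beta\nabla\log\pi_\theta$ gives

$$\operatorname{Cov}_x(u,\nabla s)=\beta\nabla\mathbb E_{\pi_\theta}u,\qquad\operatorname{Cov}_x(s,\nabla s)=\beta^2\nabla\mathrm{KL}(\pi_\theta\Vert\pi_{\rm ref}),$$

which is (3).

For the runs, the main term is a Gaussian expectation of a tame function. By the heat equation it is Lipschitz in the bounded covariance matrix of $(s,u,\nabla s)$. With $\mu$ fixed, the $\vartheta$-derivative of that matrix consists of covariances of $s,u,\nabla s,\nabla^2s$, which are bounded. With $\mu=\pi_\theta$ there is one more term, a third central moment with $\nabla\log\pi_\theta=\nabla s/\beta$. By Theorem 1 it is $O(T^{-1/2}/\beta)=O(1)$. So the main term is Lipschitz, and Lemma 4 applies. □

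For a margin loss, $A_1=-A_2=(1-p)\ell'(-\Delta)-p\,\ell'(\Delta)$. This is odd when $2p-1$ is a tame odd function of $u_1-u_2$. The RLOO and GRPO coefficients are odd by inspection.

### B.4 Classification and sharpness

*Proof of Theorem 3.*

**Sufficiency.** Rescaled links have exactly parallel minimisers. For a linear-odd link with minimiser $\vartheta_i$, stationarity, Theorem 1 and (10) give

$$a_i\operatorname{Cov}(Z)\,\vartheta_i=\mathbb E[(2p-1)Z]+O(1/T),\qquad a_i=\tau_{\ell_i}\big(\mathbb E(\vartheta_i\cdot Z)^2\big).$$

The numbers $a_i$ are bounded above and away from zero. So $a_1\vartheta_1-a_2\vartheta_2=O(1/T)$, and the angle is $O(1/T)$.

**A test model.** Let the tokens be the four points $(\pm1,\pm1)/\sqrt2$, sampled uniformly and independently. Train only an output bias, so that $\pi_\theta(a)\propto e^{\theta\cdot a}$. Then $\Delta=\vartheta\cdot Z$ exactly. The coordinates $Z_1,Z_2$ are independent, and each is a normalised sum of $2T$ independent signs.

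Write $\ell_i=e_i-o_i$ with $e_i$ even and $o_i$ odd. Scale $\ell_i$ so that $o_i'(0)=1$. A pair has loss $e_i(\Delta)-(2p-1)o_i(\Delta)$. Take the labels

$$2p-1=\varepsilon\tanh Z_1+h(Z_1)\tanh Z_2,$$

where $0<\varepsilon<\frac12$, and $h$ is even and continuous with $|h|\le\frac12$.

As $T\to\infty$, the loss converges pointwise to the loss with $Z\sim\mathcal N(0,I)$, by the central limit theorem and the exponential moments. The limit is strictly convex. We use the standard fact that if finite convex functions converge pointwise to one with a unique minimiser, then their minimisers eventually exist and converge to it. So for equivalent links, nonzero minimisers of the two Gaussian losses are parallel.

**Necessity.** The point $(r,0)$ minimises the Gaussian loss of $\ell_i$ exactly when

$$\mathbb E\big[\big(e_i'(r\zeta)-\varepsilon\tanh(\zeta)\,o_i'(r\zeta)\big)\zeta\big]=0,\tag{11}$$

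$$\mathbb E\big[h(\zeta)\,o_i'(r\zeta)\big]=0.\tag{12}$$

At $(\varepsilon,r)=(0,0)$, the left side of (11) vanishes. Its $r$-derivative there is $e_i''(0)>0$, and its $\varepsilon$-derivative is negative. So for small $\varepsilon$, (11) has a solution $r_i(\varepsilon)>0$ that is continuous and strictly increasing in $\varepsilon$. The solution is unique by strict convexity, and it does not depend on $h$.

Fix such an $\varepsilon$. Let $h$ be any bounded, continuous, even function that satisfies (12) for $i=1$ and $r=r_1$. Replace $h$ by a small multiple of itself. Then link 1 has minimiser $(r_1,0)$. By the fact above, link 2 has a minimiser near $(r_2,0)$. Equivalence puts it on the first axis, so it equals $(r_2,0)$, and (12) holds for $i=2$.

Thus the kernel of the first linear functional in (12) lies in the kernel of the second, and the two are proportional. The functions $o_i'$ are even and continuous, and both equal $1$ at $0$. Therefore

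$$o_2'(t)=o_1'(\lambda_\varepsilon t)\quad\text{for all }t,\qquad\lambda_\varepsilon=r_1(\varepsilon)/r_2(\varepsilon).$$

Suppose $\lambda_\varepsilon$ takes two values. Then $o_1'$ is invariant under a nontrivial dilation. By continuity at $0$ it is constant, and so is $o_2'$. Both links are linear-odd.

Otherwise $\lambda_\varepsilon$ is a constant $\lambda$. Replace $\ell_1(t)$ by $\ell_1(\lambda t)/\lambda$, so that $o_1=o_2$ and $r_1=r_2$. Subtracting the two equations (11) gives

$$\int_0^\infty(e_1'-e_2')(t)\,t\,e^{-t^2/(2r^2)}\,dt=0$$

for all $r$ in an interval. This is a Laplace transform in the variable $t^2$. Uniqueness of Laplace transforms gives $e_1'=e_2'$, so the links differ by a constant.

**Sharpness.** In the test model take Bradley–Terry labels $2p-1=\psi(d)$, where $\psi(t)=\tanh(t/2)$ and $d=a_1Z_1+a_2Z_2$ with $(a_1,a_2)=(1,2)$. DPO's minimiser is exactly $(1,2)$. IPO's is a positive multiple of $\mathbb E[\psi(d)Z]$.

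Put $n=2T$, and let $d_j$ be $d$ with one of the signs in $Z_j$ removed. Averaging over that sign and expanding gives

$$\mathbb E[\psi(d)Z_j]=a_j\,\mathbb E\psi'(d_j)+\frac{a_j^3}{6n}\mathbb E\psi'''(d_j)+O(n^{-2}),$$

$$\mathbb E\psi'(d)=\mathbb E\psi'(d_j)+\frac{a_j^2}{2n}\mathbb E\psi'''(d_j)+O(n^{-2}).$$

Also $\mathbb E\psi'''(d_j)=\mathbb E\psi'''(d)+O(1/n)$. Hence

$$\mathbb E[\psi(d)Z]=\mathbb E\psi'(d)\,(1,2)-\frac{\mathbb E\psi'''(d)}{3n}\,(1,8)+O(n^{-2}).$$

The first expectation has a positive limit. The second tends to $\mathbb E[\zeta\,\psi''(\sqrt5\,\zeta)]/\sqrt5$, which is negative because $t\,\psi''(t)<0$ for $t\ne0$. Since $(1,8)$ is not parallel to $(1,2)$, the angle between the two minimisers has order exactly $1/T$. □
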